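\documentclass[onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\def\rR{{\mathbb R}}
\def\cC{{\mathbb C}}
\def\cL{{\cal L}}
\def\cB{{\cal B}}
\def\cH{{\cal H}}
\def\BL{\mathit{BL}}
\def\eps{\varepsilon}
\def\conv{\star}
\def\dd{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Beurling's Companding Theorem for Bounded Bandlimited Signals:
a ``Reciprocal Quadratic'' Criterion for $C^1$ Compandors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
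By a theorem of Beurling, a bandlimited signal of finite energy is determined by the in-band part of its companded version. One-bit sampling in noise leads to the same inversion problem for signals that are only bounded, and there the problem has been solved with the help of a guard band. This work asks whether the guard band is needed. The question is answered for every compandor $Q$ with a continuous positive slope on the dynamic range. If $1/Q'$ is a polynomial of degree at most two, then two bounded bandlimited signals with the same in-band output are equal whenever their difference tends to zero. For every other $Q$, there is a continuum of signals with the same in-band output, whose differences lie in $\cL^p$ for some finite $p$. With a guard band of width $\eps$, the sup-norm condition number of the inversion is constant for affine $Q$, has order $\log(1/\eps)$ in the remaining quadratic cases, and otherwise grows at least as a power of $1/\eps$. Among noise laws with a positive analytic density, only the Cauchy laws meet the criterion. For Gaussian noise, uniqueness fails at every variance, and it fails in any given $\cL^p$ with $p>2$ when the variance is small enough.
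\end{abstract}

\begin{IEEEkeywords}
bandlimited signals, companding, one-bit quantization, guard band, spectral factorization
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Suppose that a bandlimited signal $g(t)$ passes through an increasing memoryless nonlinearity $Q$, called a compandor, and then through a lowpass filter. A dense array of noisy one-bit sensors is an example. Each bit has mean $Q(g(t))$, where $Q$ is fixed by the noise law, and interpolating the bits applies the lowpass filter. The nonlinearity spreads the spectrum of the signal, and the filter discards what has spread. How much of the output spectrum must be kept in order to recover $g(t)$?

For signals of finite energy, the original band is enough. This is Beurling's theorem, and Landau and Miranker gave a stable iteration for the recovery~\cite{LM}. Kumar and Prabhakaran~\cite{KP} needed the inversion for signals that are only bounded, in order to prove their precision indifference principle for one-bit sampling. Their filter keeps the signal band together with a \textit{guard band} of some width $\eps>0$. Their contraction argument requires $Q$ to be nearly affine, and the tolerance shrinks to zero with $\eps$.

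The guard band looks like a technical device, whose purpose is to make the filter kernel integrable. It is shown here that, for nearly all compandors, it carries information that is absent from the signal band. The exceptions form a short explicit list.

\textit{Reciprocal quadratic criterion:} Let $Q$ have a continuous positive slope on $[-1,1]$, and consider bandlimited signals with values in $[-1,1]$. The in-band part of $Q(g(t))$ separates every two distinct signals whose difference tends to zero if and only if $1/Q'$ is a polynomial of degree at most two. In that case the inversion amplifies bounded errors by $O(\log(1/\eps))$. In every other case the worst-case amplification is at least a power of $1/\eps$.

Up to affine changes of the input and the output, the compandors that meet the criterion are restrictions of
\begin{align}
x,\qquad \log x,\qquad -\frac1x,\qquad \log\frac{x}{1-x},\qquad \log\frac{x}{1+x},\qquad \arctan x .
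\label{eq:list}
\end{align}
The Gaussian distribution function is not among them.

\textit{Prior art:} The finite-energy theory is in~\cite{LM,Sandberg}. The two results closest to the positive half of the criterion concern single compandors. Logan recovered logarithmically companded and filtered signals without feedback, by means of spectral factorization~\cite{Logan}. Recovering a positive $g$ from the in-band part of $1/g$ is the classical maximum-entropy, or Bernstein--Szeg\H{o}, construction~\cite{Simon}. Spectral factorization is borrowed from these sources. Sun proved $\ell^p$ stability, $1\le p\le\infty$, for companding followed by average sampling~\cite{Sun}. His generators and samplers must decay at an integrable rate, which excludes the ideal lowpass filter. Boche et al.\ showed that ideal band splitting has no stable linear realization on bounded bandlimited signals~\cite{Boche}. That obstruction does not involve a compandor.

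The negative half uses a mechanism known from Toeplitz operators, where a jump in the symbol makes the index depend on $p$~\cite{BS}. Related linear effects occur in Steklov's problem, where orthonormal polynomials can grow although the weight is bounded above and below~\cite{Denisov,AAD}. In that problem the weight can be chosen freely. Here it must have the form $Q'(g(t))$, with $Q$ prescribed and $g$ bandlimited, and this constraint produces the criterion. To our knowledge, neither the criterion nor a counterexample with a decaying difference has appeared before.

\textit{Notation:} The Fourier transform is $\tilde s(\omega)=\int s(t)e^{-i\omega t}\dd t$, extended to tempered distributions. Its support is the spectrum, $\spec s$. A signal is \textit{lowpass} if its spectrum lies in $[-\pi,\pi]$, and \textit{highpass} if its spectrum does not meet $(-\pi,\pi)$. The real lowpass signals in $\cL^p(\rR)$ form the space $\cB^p$, and $p'=p/(p-1)$. Convolution is written $\conv$. The ideal lowpass filter is $Ps=s\conv\sinc$, where $\sinc t=\sin(\pi t)/(\pi t)$. Also, $\br t=1+|t|$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\eps$.

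\textit{Organization:} Sec.~\ref{sec:form} states the problem, and Sec.~\ref{sec:back} collects the tools. The two kinds of compandor are analyzed in Sec.~\ref{sec:main}, which leads to Theorem~\ref{thm:main}. Sec.~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Problem formulation}
\label{sec:form}

For $0<\eps\le 1/2$, let
\begin{align}
\phi_\eps(t)=\frac{2\sin((\pi+\eps/2)t)\sin(\eps t/2)}{\pi\eps t^2}. \nonumber
\end{align}
Its transform equals one on $[-\pi,\pi]$ and falls linearly to zero at $\pm(\pi+\eps)$. This is the kernel of~\cite{KP}, and the signal class is also the one used there:
\begin{align}
\BL:=\{g:\rR\to[-1,1] \ :\ g \mbox{ is continuous and lowpass}\}. \nonumber
\end{align}

\begin{definition}
A \textit{compandor} is a function $Q\in C^1[-1,1]$ with $Q'>0$ on $[-1,1]$. It is \textit{reciprocal quadratic} if $V:=1/Q'$ is a polynomial of degree at most two.
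\end{definition}

In one-bit sampling, a sensor at $t$ reports whether $g(t)+W\ge0$, where $W$ is noise. The mean of this bit is $Q(g(t))$, with
\begin{align}
Q(x)={\mathbb P}(W\ge -x). \label{eq:noise}
\end{align}
For independent Gaussian noise, the bits interpolated with $\phi_\eps$ converge in mean square to $Q(g)\conv\phi_\eps$ as the sensors become dense~\cite{KP}.

Two properties of the inversion will be studied. The first is its \textit{condition number} $\kappa_Q(\eps)$, defined as the least constant such that
\begin{align}
\|g_1-g_2\|_\infty\le\kappa_Q(\eps)\,\big\|\big(Q(g_1)-Q(g_2)\big)\conv\phi_\eps\big\|_\infty
\quad\mbox{for all } g_1,g_2\in\BL. \label{eq:kappa}
\end{align}
The second is uniqueness when there is no guard band.

\begin{definition}
Signals $g_1,g_2\in\BL$ are \textit{indistinguishable} if $Q(g_1)-Q(g_2)$ is highpass.
\end{definition}

Even for $Q(x)=x$, the tone $\cos\pi t$ is indistinguishable from zero. To exclude this trivial ambiguity, the difference $g_1-g_2$ will be required to tend to zero. In the counterexamples it will belong to $\cB^p$ with $p<\infty$. Indistinguishability then means that $(Q(g_1)-Q(g_2))\conv\sinc$ converges absolutely and vanishes identically.

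From now on, $f=g_1-g_2$ and $d=Q(g_1)-Q(g_2)$ whenever a pair of signals is given. If $\delta=\min Q'$, then $df\ge\delta f^2$. Beurling's argument is that a highpass $d$ and an $f\in\cB^2$ satisfy $\int df=0$, which forces $f=0$. The problem is to decide what happens when $f$ decays more slowly.

\section{Background}
\label{sec:back}

The following standard facts about continuous signals of polynomial growth will be used freely~\cite{Hormander,Levin}. Those with spectrum in $[0,\infty)$ form an algebra $\cH_+$, and their conjugates form $\cH_-$. The algebra $\cH_+$ contains the boundary values of every function that is analytic in the upper half-plane and is continuous and polynomially bounded on its closure. If $\spec y$ is compact, then $\spec(xy)\subset\spec x+\spec y$. A signal with spectrum in $[-\Omega,\Omega]$ is entire, and dividing out one of its zeros keeps the spectrum in $[-\Omega,\Omega]$. Its derivative is its convolution with a fixed Schwartz function.

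For $1<p<\infty$, the filter $P$ is bounded on $\cL^p$. Signals in $\cB^p$ tend to zero and satisfy $\|h\|_\infty\le C\|h\|_p$. Schwartz functions with spectrum in $(-\pi,\pi)$ are dense in $\cB^p$. A signal $v\in\cL^p$ is highpass exactly when $Pv=0$, and then $\int vh=0$ for all $h\in\cB^{p'}$.

A \textit{weight} is a measurable function $w$ with $0<\inf w\le\sup w<\infty$. Put $T_wh=P(wh)$. This operator is positive definite on $\cB^2$, so $S_w:=T_w^{-1}P$ is a bounded map from real $\cL^2$ to $\cB^2$.

The first lemma describes what the guard band reveals.

\begin{lemma}
\label{lem:guard}
(a) Let $d$ be real and bounded, and let $\eta=\|d\conv\phi_\eps\|_\infty$. There is a real $u$ with $\|u\|_\infty+\|u'\|_\infty\le C\eta$ such that $d-u$ has no spectrum in $(-\pi-\eps/2,\pi+\eps/2)$.

(b) If $v\in\cL^p$ is highpass and $2\le p<\infty$, then $\|v\conv\phi_\eps\|_\infty\le C_p\,\eps^{1/p}\|v\|_p$.
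\end{lemma}

\begin{IEEEproof}
(a) Let $b_0(x)$ equal $x/(1-x)$ on $[0,1/2]$, $2(1-x)$ on $[1/2,1]$, and zero elsewhere. It is Lipschitz with compact support, so its inverse transform is integrable. Define $b$ by $\tilde b(\omega)=b_0((|\omega|-\pi)/\eps)$. Then $\|b\|_1\le C$, and $(1+\tilde b)\tilde\phi_\eps=1$ for $|\omega|\le\pi+\eps/2$. Take $u=d\conv\phi_\eps+d\conv\phi_\eps\conv b$. The bound on $u'$ holds because $\spec u\subset[-4,4]$.

(b) We have $v\conv\phi_\eps=v\conv(\phi_\eps-\sinc)$ and $|\phi_\eps(t)-\sinc t|\le\min(\eps,1/|t|)$. The claim follows from H\"older's inequality.
\end{IEEEproof}

A \textit{splitting} of a real signal $v$ is a decomposition $v=v_++v_-$ such that $v_-=\overline{v_+}$ and $e^{\zeta v_+}\in\cH_+$ for every $\zeta\in\cC$. A sum of splittings is a splitting. For $\beta\in\cC$, put
\begin{align}
e_\beta(x)=(e^{\beta x}-1)/\beta\quad(\beta\ne0),\qquad e_0(x)=x. \nonumber
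\end{align}

\begin{lemma}
\label{lem:split}
Let $v\in C^1(\rR)$ be real, with $v$ and $v'$ bounded.

(a) There is a splitting with $|v_\pm(t)|\le C(\|v\|_\infty+\|v'\|_\infty)\log(2+|t|)$.

(b) There is a fixed $k_0\in\cL^1$ with the following property. If $v$ has no spectrum in $(-a,a)$, where $a\ge\pi$, then $v_+=v'\conv k_0$ defines a bounded splitting. For this splitting, $\spec e_\beta(-v_+)\subset[a,\infty)$ and $\spec e_\beta(v_-)\subset(-\infty,-a]$.
\end{lemma}

\begin{IEEEproof}
(a) For $\im z>0$, set
\begin{align}
v_+(z)=\frac1{2\pi i}\int v(s)\Big[\frac1{s-z}-\frac{s}{1+s^2}\Big]\dd s. \nonumber
\end{align}
Since $v$ is Lipschitz, $v_+$ extends continuously to the real line, where $\re v_+=v/2$. Subtract $v(\re z)$ from $v(s)$ in the Cauchy term on $|s-\re z|<1$, and bound the rest of the integrand by its modulus. This gives the stated logarithmic bound on the closed half-plane. Hence $e^{\zeta v_+}$ is polynomially bounded there.

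(b) Let $\tilde k_0(\omega)=\chi(\omega)/(i\omega)$, where $\chi$ is real and smooth, vanishes for $\omega\le1$, and equals one for $\omega\ge2$. Both $\tilde k_0$ and its derivative are in $\cL^2$, so $k_0\in\cL^1$. Then $v_+$ is bounded, $\spec v_+\subset[a,\infty)$, and $v_++\overline{v_+}=v$. The other claims follow from the uniformly convergent exponential series.
\end{IEEEproof}

The next lemma is a form of the reproducing formula of de Branges~\cite{dB}, with two factors that need not be conjugate.

\begin{lemma}
\label{lem:repro}
Suppose that $M_+,1/M_+\in\cH_+$ and $M_-,1/M_-\in\cH_-$, and that $\spec M_\pm\subset[-2\pi,2\pi]$. For $\Omega\ge\pi$, put
\begin{align}
k(t)=\frac{e^{i\Omega t}M_+(0)M_-(t)-e^{-i\Omega t}M_+(t)M_-(0)}{2\pi i t}. \label{eq:k}
\end{align}
Then $\spec k\subset[-\Omega,\Omega]$. Every Schwartz function $h$ with spectrum in $[-\Omega,\Omega]$ satisfies
\begin{align}
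h(0)=\int\frac{h(t)k(t)}{M_+(t)M_-(t)}\dd t. \nonumber
\end{align}
\end{lemma}

\begin{IEEEproof}
The numerator in (\ref{eq:k}) has spectrum in $[-\Omega,\Omega]$ and vanishes at zero, which proves the first claim. The functions $h_\pm=h\,e^{\pm i\Omega t}M_\pm(0)/M_\pm$ are Schwartz functions in $\cH_\pm$. Therefore $\mathrm{p.v.}\int h_\pm(t)\dd t/t=\pm i\pi h(0)$. The integrand in the lemma equals $(h_+-h_-)/(2\pi it)$.
\end{IEEEproof}

Finally, reflection coefficients will be needed. Let $w_0(x)$ be positive, continuous, even, and $2\pi$-periodic. Let $\Phi_n$ be its monic orthogonal polynomial of degree $n$ on the unit circle. Thus the Fourier coefficients of $w_0(x)\Phi_n(e^{ix})$ with indices $0,\dots,n-1$ vanish, and
\begin{align}
w_0(x)\Phi_n(e^{ix})=\nu_n\big(e^{inx}+\alpha_ne^{-ix}\big)+(\mbox{terms with index}>n\mbox{ or}<-1). \label{eq:refl}
\end{align}
Here $\nu_n>0$, and $\alpha_n\in(-1,1)$ is the $n$th reflection (Verblunsky) coefficient. By the theorems of Bernstein--Szeg\H{o} and Verblunsky~\cite[Sec.~1.7]{Simon}, if $\alpha_n=0$ for all $n\ge2$, then $1/w_0$ is a constant multiple of $|\Phi_2(e^{ix})|^2$.

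\section{Inversion of the compandor}
\label{sec:main}

Any positive guard band makes the inversion stable, however far $Q$ is from affine. This follows by localizing Beurling's argument. Fix a real Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $[-1/8,1/8]$, and write $\psi_\eps(t)=\psi(\eps t)$.

\begin{proposition}[A guard band always suffices]
\label{prop:half}
Every compandor satisfies $\kappa_Q(\eps)\le C\eps^{-1/2}$.
\end{proposition}

\begin{IEEEproof}
Take $u$ and $\eta$ from Lemma~\ref{lem:guard}(a). The Schwartz function $f\psi_\eps^2$ has its spectrum in $|\omega|\le\pi+\eps/4$, so it is orthogonal to $d-u$. Hence
\begin{align}
\delta\|f\psi_\eps\|_2^2\le\int df\psi_\eps^2=\int uf\psi_\eps^2\le C\eta\,\eps^{-1/2}\|f\psi_\eps\|_2. \nonumber
\end{align}
Since $f\psi_\eps$ is bandlimited, $|f(0)|\le C\|f\psi_\eps\|_2\le C\eta\,\eps^{-1/2}$. The same bound holds at every point by translation.
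\end{IEEEproof}

\subsection{Reciprocal quadratic compandors}

For these compandors, the nonlinear relation between $f$ and $d$ separates exactly into a positive-frequency term and a negative-frequency term.

\begin{lemma}[Separation identity]
\label{lem:factor}
Let $Q$ be reciprocal quadratic. There is a $\beta\in\cC$, depending only on $Q$, for which the following holds. Given $g_1,g_2\in\BL$, put $G=\sqrt{V(g_1)V(g_2)}$. Take any splittings of $\log G$ and $d$, and define
\begin{align}
G_\pm=e^{(\log G)_\pm},\qquad M_+=G_+e^{\beta d_+/2},\qquad M_-=G_-e^{-\beta d_-/2}. \nonumber
\end{align}
Then $|G_\pm|=\sqrt G$, the pair $M_\pm$ satisfies the hypotheses of Lemma~\ref{lem:repro}, and
\begin{align}
\frac{f}{M_+M_-}=e_\beta(d_-)-e_\beta(-d_+). \label{eq:sep}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $V=\ell_1\ell_2$, where $\ell_1,\ell_2$ are complex polynomials of degree at most one. The quantity $\beta:=\ell_1'\ell_2-\ell_1\ell_2'$ is constant, and the logarithmic derivative of $\ell_1/\ell_2$ is $\beta/V=\beta Q'$. It follows that, for $x,y\in[-1,1]$,
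\begin{align}
\ell_1(x)\ell_2(y)=\sqrt{V(x)V(y)}\;e^{\beta(Q(x)-Q(y))/2}. \nonumber
\end{align}
Indeed, the two sides are continuous and nonzero, have the same square, and agree when $x=y$. Consequently, the signals
\begin{align}
X:=Ge^{\beta d/2}=\ell_1(g_1)\ell_2(g_2),\qquad Y:=Ge^{-\beta d/2}=\ell_1(g_2)\ell_2(g_1) \nonumber
\end{align}
have spectra in $[-2\pi,2\pi]$.

By the definition of a splitting, $|G_\pm|=\sqrt G$, and $M_\pm$ and $1/M_\pm$ belong to $\cH_\pm$. Moreover, $M_+=X\,G_-^{-1}e^{-\beta d_-/2}$ is the product of $X$ and an element of $\cH_-$. Its spectrum therefore lies in $(-\infty,2\pi]$, and hence in $[0,2\pi]$. In the same way, $M_-=Y\,G_+^{-1}e^{\beta d_+/2}$ has spectrum in $[-2\pi,0]$.

Expanding the products gives $X-Y=\beta f$. If $\beta\ne0$, division by $\beta M_+M_-=\beta Ge^{\beta(d_+-d_-)/2}$ yields (\ref{eq:sep}). If $\beta=0$, then $\ell_1$ and $\ell_2$ are proportional, and integrating $1/V$ gives $Q(x)-Q(y)=(x-y)/(\ell_1(x)\ell_2(y))$. Thus $f/G=d$, which is again (\ref{eq:sep}).
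\end{IEEEproof}

\begin{proposition}[Uniqueness without a guard band]
\label{prop:unique}
Let $Q$ be reciprocal quadratic. If $g_1,g_2\in\BL$ are indistinguishable and $g_1(t)-g_2(t)\to0$ as $t\to+\infty$, then $g_1=g_2$.
\end{proposition}

\begin{IEEEproof}
Split $\log G$ by Lemma~\ref{lem:split}(a), and split $d$ by Lemma~\ref{lem:split}(b) with $a=\pi$. Then $M_\pm$ are bounded. Multiplying (\ref{eq:sep}) by $e^{-i\pi t}M_+$ gives
\begin{align}
e^{-i\pi t}M_+\,e_\beta(-d_+)=e^{-i\pi t}M_+\,e_\beta(d_-)-e^{-i\pi t}f/M_-. \nonumber
\end{align}
The left side has spectrum in $[0,\infty)$. Both terms on the right have spectrum in $(-\infty,0]$; for the first term this uses $\spec M_+\subset[0,2\pi]$. The left side is therefore a bounded signal with spectrum in $\{0\}$, that is, a constant.

As $t\to+\infty$, both $f$ and $f'$ tend to zero. So do $d'=Q'(g_1)g_1'-Q'(g_2)g_2'$ and $d_+=d'\conv k_0$. The constant is thus zero, and $e_\beta(-d_+)\equiv0$. Multiplying (\ref{eq:sep}) by $e^{i\pi t}M_-$ shows in the same way that $e_\beta(d_-)\equiv0$. Hence $f=0$.
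\end{IEEEproof}

The same identity determines the order of the condition number.

\begin{proposition}[Logarithmic condition number]
\label{prop:log}
If $Q$ is reciprocal quadratic and not affine, then
\begin{align}
c\log(1/\eps)\le\kappa_Q(\eps)\le C\log(1/\eps). \nonumber
\end{align}
\end{proposition}

\begin{IEEEproof}
The two bounds are proved in Appendix~\ref{ap:log}.
\end{IEEEproof}

\subsection{All other compandors}

The counterexample will be built on a single tone. For $0<r<1$, let $\alpha_n(r)$ denote the reflection coefficients of $w_0(x)=Q'(r\cos x)$.

\begin{lemma}[Choice of a tone]
\label{lem:tone}
If $Q$ is not reciprocal quadratic, then $\alpha_{m-1}(r)\ne0$ for some $r\in(0,1)$ and some integer $m\ge3$.
\end{lemma}

\begin{IEEEproof}
Suppose not. By the result quoted after (\ref{eq:refl}), $V(r\cos x)$ is then an even trigonometric polynomial of degree at most two for each $r$. Thus $V$ is a polynomial of degree at most two on every $[-r,r]$, and hence on $[-1,1]$.
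\end{IEEEproof}

Given such $r$ and $m$, define $\mu\in(0,1/2)$ and choose a phase $x_0$ by
\begin{align}
\sin\pi\mu=|\alpha_{m-1}(r)|,\qquad \alpha_{m-1}(r)\,e^{-imx_0}=-i\sin\pi\mu. \label{eq:mu}
\end{align}
Consider the slope of $Q$ along a tone of frequency $2\pi/m$ whose phase jumps at the origin:
\begin{align}
w(t)=Q'\big(r\cos(2\pi|t|/m+x_0)\big). \label{eq:w}
\end{align}
The $m$th harmonic of the tone has frequency $2\pi$, which is the distance between the two band edges. The number $\alpha_{m-1}(r)$ measures how strongly the weight couples these edges. Together with the phase jump, the coupling allows a slowly decaying lowpass signal to be moved entirely out of the band.

\begin{proposition}[The linearized problem]
\label{prop:linear}
Let $w$ be given by (\ref{eq:w}), and let $1/\mu<p<\infty$. Then $T_w:\cB^p\to\cB^p$ is onto but not one-to-one.
\end{proposition}

\begin{IEEEproof}
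The proof occupies Appendices~\ref{ap:null} and~\ref{ap:onto}.
\end{IEEEproof}

Surjectivity allows this linear ambiguity to be turned into an exact nonlinear one.

\begin{proposition}[Indistinguishable signals]
\label{prop:non}
Let $Q$ be a compandor with $\alpha_{m-1}(r)\ne0$, where $m\ge3$ and $0<r<1$, and let $\mu$ be given by (\ref{eq:mu}). There is a $g\in\BL$ with $\|g\|_\infty\le r$ such that the following hold for every $p\in(1/\mu,\infty)$.

(a) Every neighborhood of zero in $\cB^p$ contains a continuum of signals $f$ for which $g+f\in\BL$ and $P[Q(g+f)-Q(g)]=0$.

(b) $\kappa_Q(\eps)\ge c_p\,\eps^{-1/p}$.
\end{proposition}

\begin{IEEEproof}
Fix a Schwartz function $\xi\ge0$ with integral one and spectrum in $[-\pi/m,\pi/m]$, and put $\Xi(t)=\int_{-\infty}^t\xi$. Define
\begin{align}
g(t)=r\,\Xi(t)\cos(2\pi t/m+x_0)+r\,(1-\Xi(t))\cos(2\pi t/m-x_0). \nonumber
\end{align}
Then $|g|\le r$, and the spectrum of $g$ lies in $|\omega|\le3\pi/m\le\pi$. The weight $w_1=Q'(g)$ satisfies $w_1(t)-w(t)\to0$ as $|t|\to\infty$.

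For any weight $v$, the null space of $T_v$ on $\cB^p$ has real dimension at most two. To see this, suppose that $T_vh=0$ and $h(i)=0$. Since $h$ is real, $h(-i)=0$ as well, so $h/(1+t^2)\in\cB^{p'}$. Then $\int vh^2/(1+t^2)\dd t=0$, and $h=0$.

By Proposition~\ref{prop:linear}, $T_w$ is therefore a Fredholm operator of positive index. Bounded sets of $\cB^p$ are uniformly bounded and equicontinuous, so multiplication by $w_1-w$ is compact from $\cB^p$ to $\cL^p$. Compact perturbations preserve the Fredholm property and the index~\cite{BS}. Hence $T_{w_1}$ has closed range and a nonzero null space of finite dimension. Its range contains the dense subspace $\cB^2=T_{w_1}\cB^2$, so $T_{w_1}$ is onto.

Now consider ${\cal G}(f)=P[Q(g+f)-Q(g)]$ on the open set $\{f\in\cB^p:\|f\|_\infty<1-r\}$. Because $Q'$ is uniformly continuous and $\|f\|_\infty\le C\|f\|_p$, this is a $C^1$ map into $\cB^p$, with derivative $T_{Q'(g+f)}$. Also ${\cal G}(0)=0$. By the implicit function theorem, the zeros of ${\cal G}$ near the origin form a $C^1$ manifold of dimension $\dim\ker T_{w_1}\ge1$. This proves (a).

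For (b), fix a zero $f\ne0$ of ${\cal G}$. The signal $d=Q(g+f)-Q(g)$ is highpass and belongs to $\cL^p$. Lemma~\ref{lem:guard}(b) and (\ref{eq:kappa}) give $\|f\|_\infty\le C_p\,\kappa_Q(\eps)\,\eps^{1/p}\|d\|_p$.
\end{IEEEproof}

If $Q$ is affine, then $d\conv\phi_\eps=Q'f$, so $\kappa_Q(\eps)=1/Q'$. Combining this with Lemma~\ref{lem:tone} and the propositions above gives the main result.

\begin{theorem}[Reciprocal quadratic criterion]
\label{thm:main}
Let $Q\in C^1[-1,1]$ with $Q'>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $1/Q'$ is a polynomial of degree at most two.
\item[(ii)] Indistinguishable signals in $\BL$ are equal whenever their difference tends to zero at $+\infty$.
\item[(iii)] Indistinguishable signals in $\BL$ are equal whenever their difference is in $\cL^p$ for some $p\in(2,\infty)$.
\item[(iv)] $\kappa_Q(\eps)=O(\eps^{-\gamma})$ for every $\gamma>0$.
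\end{enumerate}
Moreover, $\kappa_Q(\eps)$ is constant if $Q$ is affine, and it has exact order $\log(1/\eps)$ for every other $Q$ that satisfies (i). If (i) fails, then $c\,\eps^{-\gamma}\le\kappa_Q(\eps)\le C\eps^{-1/2}$ for some $\gamma>0$. The constants and $\gamma$ depend only on $Q$.
\end{theorem}

\begin{corollary}[Noise laws in one-bit sampling]
\label{cor:noise}
Let $Q$ be given by (\ref{eq:noise}).

(a) Suppose that $W$ has a positive real-analytic density on $\rR$. Then (i)--(iv) hold if and only if $W$ has a Cauchy law, with any location and scale.

(b) Suppose that $W\sim{\cal N}(0,\sigma^2)$ with $\sigma>0$. With $I_n$ the modified Bessel functions, define $\mu_\sigma\in(0,1/2)$ by
\begin{align}
\sin\pi\mu_\sigma=\frac{I_1(y)^2-I_0(y)I_2(y)}{I_0(y)^2-I_1(y)^2},\qquad y=\frac1{4\sigma^2}. \label{eq:gauss}
\end{align}
For every finite $p>1/\mu_\sigma$, there are distinct indistinguishable signals in $\BL$ whose difference is in $\cL^p$, and $\kappa_Q(\eps)\ge c_p\,\eps^{-1/p}$. Furthermore, $\mu_\sigma\to1/2$ as $\sigma\to0$.
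\end{corollary}

\begin{IEEEproof}
(a) The slope $Q'(x)$ is the density at $-x$. If its reciprocal is a polynomial of degree at most two on $[-1,1]$, then by analyticity the same holds on $\rR$. The polynomial has no real zero, and integrability excludes a constant. This is the Cauchy case. The converse is immediate.

(b) Here $w_0(x)$ is proportional to $e^{-y\cos2x}$ with $y=r^2/(4\sigma^2)$. The Fourier coefficients of this function with indices $0,\pm2,\pm4$ are $I_0,-I_1,I_2$, and those with odd index vanish. Thus $\Phi_3(z)=z^3+(I_1/I_0)z$, and (\ref{eq:refl}) gives
\begin{align}
\alpha_3(r)=\frac{I_0I_2-I_1^2}{I_0^2-I_1^2}. \nonumber
\end{align}
This is nonzero, by the Tur\'an-type inequality $I_1^2>I_0I_2$ for $y>0$~\cite{Baricz}. Apply Proposition~\ref{prop:non} with $m=4$ and $r$ close to one. Finally, $I_n/I_0=1-n^2/(2y)+O(y^{-2})$ as $y\to\infty$, so the ratio in (\ref{eq:gauss}) tends to one.
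\end{IEEEproof}

\subsection{Remarks on the results}

\subsubsection{Sharpness of the finite-energy theory}
Since $\mu_\sigma\to1/2$, no $\cL^p$ with $p>2$ can replace $\cL^2$ as the condition on $g_1-g_2$ in Beurling's argument, if all compandors are to be covered. For the same reason, the exponent $1/2$ in Proposition~\ref{prop:half} cannot be lowered. Gaussian distribution functions alone show both facts.

\subsubsection{Relation to precision indifference}
The distortion law of~\cite{KP} uses a fixed guard band and is not affected by these results. The two hypotheses behind its inversion step, however, turn out to have different roles. By Proposition~\ref{prop:half}, a large noise variance is not needed for the inverse to be Lipschitz. By Corollary~\ref{cor:noise}, the guard band is needed, and no amount of Gaussian dither can replace it. A smaller dynamic range cannot replace it either, because $\alpha_3(r)\ne0$ for every $r>0$. These statements concern the filtered mean of the bits, and not the raw bit stream.

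\subsubsection{Interpretation of the criterion}
The degree two has a simple origin. A quadratic function of a lowpass signal has spectrum in $[-2\pi,2\pi]$, so each of its spectral factors is no wider than the signal band. This is what Lemma~\ref{lem:repro} requires. The list (\ref{eq:list}) is also familiar in statistics. It consists of the canonical links of Morris's six exponential families with quadratic variance function~\cite{Morris}, which solve the same equation $Q'=1/V$. The criterion is sensitive to small changes in $Q$. The one-sided logarithm meets it, while the two-sided $\mu$-law of telephony, for which $1/Q'$ is affine in $|x|$, does not. The logit meets it, while its inverse, the logistic distribution function, does not.

\section{Conclusions and future work}
\label{sec:concl}

The recovery of a bounded bandlimited signal from the in-band part of its companded version was examined for $C^1$ compandors with positive slope. Uniqueness among signals with a decaying difference was shown to hold exactly when the reciprocal of the slope is a polynomial of degree at most two. The same condition separates at most logarithmic growth of the condition number from power growth as the guard band closes. Cauchy noise meets the condition and Gaussian noise does not.

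The exact growth exponent of $\kappa_Q$ for a given compandor has not been determined here. In the Gaussian case it lies between $\mu_\sigma$ and $1/2$. It would also be useful to know how fast the guard band may shrink with the sensor density in one-bit sampling, and which compandors remain exceptional for fields in two or more dimensions.

\section{Appendix}

\subsection{The condition number of a reciprocal quadratic compandor}
\label{ap:log}

Write $L=\log(1/\eps)\ge\log2$.

\textit{Upper bound.} Let $g_1,g_2\in\BL$ and $\eta=\|d\conv\phi_\eps\|_\infty$. By translation, it suffices to prove $|f(0)|\le C\eta L$. Since $|f|\le2$, it may be assumed that $\eta L\le1$.

Take $u$ from Lemma~\ref{lem:guard}(a) and put $v=d-u$. Split $u$ and $\log G$ by Lemma~\ref{lem:split}(a), and split $v$ by Lemma~\ref{lem:split}(b) with $a=\pi+\eps/2$. Since $\|d'\|_\infty\le C$,
\begin{align}
|u_\pm(t)|\le C\eta\log(2+|t|),\qquad |v_\pm(t)|\le C. \label{eq:uv}
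\end{align}
Apply Lemma~\ref{lem:factor} with $d_\pm=u_\pm+v_\pm$. The identity (\ref{eq:sep}) can be rearranged as
\begin{align}
\frac f{M_+M_-}=e^{\beta u_-}e_\beta(v_-)-e^{-\beta u_+}e_\beta(-v_+)+e^{-\beta u_+}e_\beta(u). \label{eq:three}
\end{align}
The first two terms on the right have spectra in $(-\infty,-a]$ and $[a,\infty)$, respectively.

Use Lemma~\ref{lem:repro} with $\Omega=\pi+\eps/8$ and $h=f\psi_\eps$. The Schwartz function $k\psi_\eps$ has spectrum in $|\omega|\le\pi+\eps/4<a$. Its integrals against the first two terms of (\ref{eq:three}) therefore vanish, and
\begin{align}
f(0)=\int k\,\psi_\eps\,e^{-\beta u_+}e_\beta(u)\dd t. \label{eq:f0}
\end{align}

By (\ref{eq:uv}) and $|G_\pm|=\sqrt G$, the functions $M_\pm$ and $e^{-\beta u_+}$ are bounded by $C(2+|t|)^{C\eta}$. The numerator in (\ref{eq:k}) obeys the same bound. So does its derivative, because its spectrum lies in $[-4,4]$. Since the numerator vanishes at zero, $|k(t)|\le C(2+|t|)^{C\eta-1}$. Also $|e_\beta(u)|\le C\eta$. Finally, $2+|t|\le\eps^{-1}\br{\eps t}$ and $\eta L\le1$ give $(2+|t|)^{C\eta}\le C\br{\eps t}^{C}$. Substitution in (\ref{eq:f0}) yields
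\begin{align}
|f(0)|\le C\eta\int\frac{\br{\eps t}^{C}\,|\psi(\eps t)|}{2+|t|}\dd t\le C\eta L. \nonumber
\end{align}

\textit{Lower bound.} Let $g(t)=\frac12\cos(\pi t/4)$, and in this part let $w=Q'(g)$. By the Fej\'er--Riesz theorem,
\begin{align}
1/w=V(g)=|M_+|^2,\qquad M_+(t)=\sum_{n=0}^2c_ne^{in\pi t/4}, \nonumber
\end{align}
where the $c_n$ are real and $\sum c_nz^n$ has no zero in the closed unit disk. Since $V$ is not constant, $c_l\ne0$ for some $l\in\{1,2\}$. Put $\omega_n=\pi-n\pi/4$. Lemma~\ref{lem:repro}, with $M_-=\overline{M_+}$ and $\Omega=\pi$, gives
\begin{align}
h(0)=\int whk\dd t,\qquad k(t)=M_+(0)\sum_{n=0}^2c_n\frac{\sin\omega_nt}{\pi t}. \nonumber
\end{align}
By density, this holds for all $h\in\cB^2$.

Let $s(t)=\sgn t$ for $|t|<1/\eps$, and $s(t)=0$ otherwise. Fix a real Schwartz function $\xi$ with integral one and spectrum in $[-\pi/4,\pi/4]$. Define $u=(s\conv\xi)\sin\omega_lt$. Then
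\begin{align}
u\in\cB^2,\qquad\|u\|_\infty\le C,\qquad\|u\|_2\le C\eps^{-1/2},\qquad\|s\conv\xi-s\|_1\le C. \nonumber
\end{align}
Let $h=S_wu$, so that $P(wh)=u$. Since $k\in\cB^2$,
\begin{align}
h(0)=\int uk\dd t=\frac{2M_+(0)}\pi\sum_{n=0}^2c_n\int_0^{1/\eps}\frac{\sin\omega_nt\,\sin\omega_lt}{t}\dd t+O(1)=\frac{M_+(0)c_l}{\pi}L+O(1). \nonumber
\end{align}
The signal $wh-u$ is highpass and has $\cL^2$ norm at most $C\eps^{-1/2}$. Lemma~\ref{lem:guard}(b) and $u\conv\phi_\eps=u$ then give $\|(wh)\conv\phi_\eps\|_\infty\le C$.

Apply (\ref{eq:kappa}) to $g+\tau h$ and $g$, divide by $\tau$, and let $\tau\downarrow0$. The result is $|h(0)|\le C\kappa_Q(\eps)$, which proves the lower bound for small $\eps$. For the remaining $\eps$ it is enough that $\kappa_Q(\eps)\ge1/\max Q'$, as constant signals show.

\subsection{Two lowpass signals that the weight makes highpass}
\label{ap:null}

Let $w$ and $\mu$ be as in (\ref{eq:mu}) and (\ref{eq:w}), and put $\theta=\pi\mu/2$. Linearly independent lowpass signals $A$ and $B$ will be constructed such that $wA$ and $wB$ are highpass.

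\textit{The periodic problem.} Let $x=2\pi t/m+x_0$ and $w_*(t)=w_0(x)$, so that $w(t)=w_*(|t|)$. Call a frequency \textit{interior} if $|\omega|\le\pi-2\pi/m$, and \textit{exterior} if $|\omega|\ge\pi+2\pi/m$. Define
\begin{align}
E(t)=e^{-imx_0/2}\,e^{i(1-m/2)x}\,\Phi_{m-1}(e^{ix}). \nonumber
\end{align}
Since $\Phi_{m-1}$ is monic, (\ref{eq:refl}) and (\ref{eq:mu}) give
\begin{align}
E&=e^{i\pi t}+\mbox{interior terms}, \nonumber\\
w_*E&=\nu_{m-1}\big(e^{i\pi t}-i\sin(2\theta)\,e^{-i\pi t}\big)+\mbox{exterior terms}. \nonumber
\end{align}
For $\zeta\in\cC$, the component of $w_*\re(\zeta E)$ at frequencies $\pm\pi$ is therefore $\nu_{m-1}\re\big((\zeta+i\bar\zeta\sin2\theta)e^{i\pi t}\big)$. The number $\zeta+i\bar\zeta\sin2\theta$ equals $e^{i\theta}\cos2\theta$ when $\zeta=e^{-i\theta}$. It equals $-ie^{-i\theta}\cos2\theta$ when $\zeta=-ie^{i\theta}$. Let $p_A$ and $p_B$ be $\re(\zeta E)$ for these two choices, and let $\nu=\nu_{m-1}\cos2\theta$. Then
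\begin{align}
p_A&=\cos(\pi t-\theta)+p_A^\circ, & w_*p_A&=\nu\cos(\pi t+\theta)+q_A, \label{eq:pA}\\
p_B&=\sin(\pi t+\theta)+p_B^\circ, & w_*p_B&=\nu\sin(\pi t-\theta)+q_B. \label{eq:pB}
\end{align}
All these signals are real, continuous, and periodic. The terms $p_A^\circ,p_B^\circ$ contain only interior frequencies, and $q_A,q_B$ contain only exterior ones.

\textit{Approximate solutions.} Set
\begin{align}
A_0(t)=\br t^{-\mu}p_A(|t|),\qquad B_0(t)=\sgn(t)\,\br t^{\mu}p_B(|t|). \nonumber
\end{align}
For $a=\pm\mu$, let $U_a(t)=(1-it)^a\in\cH_+$. Let $\rho_a(t)$ equal $\br t^a$ for $t>0$ and zero otherwise. Take $\xi$ as in the proof of Proposition~\ref{prop:non}, and put $\varrho_a=\rho_a\conv\xi$. Away from the origin, the derivatives of $U_a$ and $\rho_a$ are $O(\br t^{a-1})$. Hence each of
\begin{align}
U_a-\br t^ae^{-i\sgn(t)\pi a/2},\qquad U_a\conv\xi-U_a,\qquad\varrho_a-\rho_a \label{eq:err}
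\end{align}
is $O(\br t^{a-1})$. Define
\begin{align}
A_1(t)&=\re\big(e^{-i\pi t}(U_{-\mu}\conv\xi)(t)\big)+(\varrho_{-\mu}p_A^\circ)(t)+(\varrho_{-\mu}p_A^\circ)(-t), \nonumber\\
v_A(t)&=\nu\re\big(e^{i\pi t}U_{-\mu}(t)\big)+(\varrho_{-\mu}q_A)(t)+(\varrho_{-\mu}q_A)(-t), \nonumber\\
B_1(t)&=-\im\big(e^{-i\pi t}(U_{\mu}\conv\xi)(t)\big)+(\varrho_{\mu}p_B^\circ)(t)-(\varrho_{\mu}p_B^\circ)(-t), \nonumber\\
v_B(t)&=\nu\im\big(e^{i\pi t}U_{\mu}(t)\big)+(\varrho_{\mu}q_B)(t)-(\varrho_{\mu}q_B)(-t). \nonumber
\end{align}
Since $\spec(U_a\conv\xi)\subset[0,\pi/m]$ and $\spec\varrho_a\subset[-\pi/m,\pi/m]$, the signals $A_1,B_1$ are lowpass and $v_A,v_B$ are highpass. By (\ref{eq:pA})--(\ref{eq:err}), the differences $A_1-A_0$ and $v_A-wA_0$ are $O(\br t^{-\mu-1})$. Similarly, $B_1-B_0$ and $v_B-wB_0$ are $O(\br t^{\mu-1})$. Therefore
\begin{align}
y_A:=wA_1-v_A=O(\br t^{-\mu-1}),\qquad y_B:=wB_1-v_B=O(\br t^{\mu-1}). \label{eq:resid}
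\end{align}
Both residuals are in $\cL^2$, because $\mu<1/2$.

\textit{Exact solutions.} Put
\begin{align}
A=A_1-S_wy_A,\qquad B=B_1-S_wy_B. \nonumber
\end{align}
These signals are lowpass. Since $wA=v_A+(y_A-wS_wy_A)$ and $P(y_A-wS_wy_A)=0$, the signal $wA$ is highpass. The same holds for $wB$. The corrections lie in $\cB^2$, so $A$ is bounded and $B=O(\br t^\mu)$. Moreover, $A-A_0$ and $B-B_0$ are in $\cL^2$. As $A_0$ is even, $B_0$ is odd, and neither is in $\cL^2$, the signals $A$ and $B$ are linearly independent.

\subsection{The operator $T_w$ has a null vector and is onto}
\label{ap:onto}

Let $K(t,s)$ be the reproducing kernel of $\cB^2$ for the inner product $\int wh_1h_2$. It is symmetric, continuous, and positive on the diagonal. Also,
\begin{align}
S_wu(t)=\int K(t,s)u(s)\dd s,\qquad\sup_t\|K(t,\cdot)\|_2<\infty. \nonumber
\end{align}

\textit{A Christoffel--Darboux formula.} For real $s$, let
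\begin{align}
k_s(t)=\frac{A(s)B(t)-A(t)B(s)}{t-s}. \nonumber
\end{align}
This signal is lowpass and $O(\br t^{\mu-1})$, so it belongs to $\cB^2$. Let $h$ be a Schwartz function with spectrum in $(-\pi,\pi)$. If $h(s)=0$, then $h(t)/(t-s)$ is a function of the same kind. Since $wA$ and $wB$ are highpass, $\int wk_sh=0$ for such $h$. On this dense class, the functional $h\mapsto\int wk_sh$ is thus a multiple of $h\mapsto h(s)$. Hence $k_s=\Lambda(s)K(\cdot,s)$ for some number $\Lambda(s)$.

The symmetry $k_s(t)=k_t(s)$ shows that $\Lambda(s)=\Lambda(t)$ whenever $K(t,s)\ne0$. So $\Lambda$ is locally constant, and hence constant. It is nonzero because $A$ and $B$ are linearly independent. After dividing $B$ by $\Lambda$,
\begin{align}
K(t,s)=\frac{A(s)B(t)-A(t)B(s)}{t-s}. \label{eq:CD}
\end{align}

\textit{Decay of $A$.} Let $|t|\ge1$. For $|s|\le|t|/2$, formula (\ref{eq:CD}) gives $|K(t,s)|\le C|t|^{\mu-1}$. For the other $s$, use the Cauchy--Schwarz inequality. With (\ref{eq:resid}), this gives
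\begin{align}
|S_wy_A(t)|\le C|t|^{\mu-1}\|y_A\|_1+C\Big(\int_{|s|>|t|/2}y_A^2\dd s\Big)^{1/2}\le C|t|^{\mu-1}+C|t|^{-\mu-1/2}. \nonumber
\end{align}
Since $\mu<1/2$, it follows that $A=O(\br t^{-\mu})$. For $p>1/\mu$, the signal $A$ is therefore a nonzero element of $\cB^p$ with $T_wA=0$.

\textit{A right inverse.} For real bounded $u$ with compact support, define
\begin{align}
Ru=S_wu-A\int\frac{s\,B(s)u(s)}{1+s^2}\dd s. \nonumber
\end{align}
Then $Ru\in\cB^p$ and $T_wRu=Pu$. Write $Hu(t)=\mathrm{p.v.}\int u(s)\dd s/(t-s)$. By (\ref{eq:CD}) and the identity
\begin{align}
\frac1{t-s}+\frac s{1+s^2}=\re\frac{t+i}{(t-s)(s+i)}, \nonumber
\end{align}
the operator $R$ has the form
\begin{align}
Ru(t)=B(t)\,H[Au](t)-\re\Big\{(t+i)A(t)\,H\Big[\frac{Bu}{\,\cdot+i}\Big](t)\Big\}. \label{eq:R}
\end{align}
The weighted inequality for the Hilbert transform~\cite{HMW} states that
\begin{align}
\|\br t^aHv\|_p\le C\|\br t^av\|_p\qquad\mbox{for } -1/p<a<1-1/p. \nonumber
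\end{align}
Recall that $|A|\le C\br t^{-\mu}$ and $|B|\le C\br t^\mu$. Apply the inequality with $a=\mu$ to the first term of (\ref{eq:R}), and with $a=1-\mu$ to the second. Both values are allowed, since $1/p<\mu<1/2$. Thus $\|Ru\|_p\le C\|u\|_p$.

By density, $R$ extends to all real $u\in\cL^p$, and $T_wRu=Pu$ continues to hold. In particular, $T_wRu=u$ for every $u\in\cB^p$. Hence $T_w$ is onto, and Proposition~\ref{prop:linear} is proved.

\end{document}
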